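\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diam}{\operatorname{diam}}
\title{A Finiteness Principle for Kernel Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kernel support vector machines (SVMs) are trained by solving small subproblems, but the known iteration bounds either depend on the conditioning of the instance or grow polynomially in the penalty $C$ and the inverse accuracy $1/\varepsilon$. In this paper, we study how large the subproblems must be for this dependence to disappear. For a Mat\'ern-type kernel of any non-integer order $\nu$ on $\R^d$, we find a number $q=q(\nu,d)$ such that, at every feasible point, some subproblem in $q$ of the $n$ variables removes an $\Omega(1/n)$ fraction of the remaining error. Greedy decomposition therefore needs $O(n\log(1/\varepsilon))$ iterations, uniformly over the data, the labels, the bandwidth and $C$. The smallest such $q$ is exactly $2$ for $\nu<1$ and exactly $3\cdot2^{d-1}$ for $1<\nu<2$. For the Gaussian kernel no finite $q$ exists. For $\nu<1$, which includes the Laplace kernel, we also remove the dimension: maximum-gain sequential minimal optimization needs $O(n\log^3n\,\log(1/\varepsilon))$ iterations on every dataset, and multilevel clustering finds a good enough pair in nearly linear time.
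\end{abstract}

\section{Introduction}
The kernel SVM is usually trained by decomposition. Each iteration optimizes a small working set of dual variables and freezes the others. In sequential minimal optimization (SMO) \cite{Platt} and LIBSVM \cite{CL} the working set has two elements. The divide-and-conquer solver DC-SVM of Hsieh, Si and Dhillon \cite{HSD} first solves subproblems on clusters, glues their solutions, and finishes with greedy coordinate descent. These solvers all rely on a point that is nearly optimal for small subproblems being nearly optimal for the whole problem. Existing analyses justify this only at a high price. For example, the bounds of \cite{HSD} on the distance to the optimum involve the reciprocal of the smallest eigenvalue of the kernel matrix, which can be arbitrarily large with two samples.

In this paper, we show when this price can be avoided. Let $f$ be the dual objective, $f^*$ its minimum, and $G_q(\alpha)$ the largest decrease of $f$ obtainable from $\alpha$ by changing at most $q$ variables. We ask whether
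\begin{equation}\label{eq:main}
f(\alpha)-f^*\le c\,n\,G_q(\alpha)
\end{equation}
holds with a constant $c$ independent of $n$, the samples, the labels, the bandwidth, $C$ and $\alpha$. The answer is governed by the smoothness of the kernel (Table \ref{tab:main}). At the threshold, greedy decomposition halves the error every $O(n)$ iterations. In the cases where we locate the threshold exactly, one variable fewer forces every selection rule to take $C^{\Omega(1)}$ iterations on a dataset of constant size, even from the DC-SVM initial point.

\begin{table}[h]
\centering
\caption{Smallest working set for which \eqref{eq:main} holds in $\R^d$. Here $\nu$ is not an integer and $m=\lfloor\nu\rfloor$.}\label{tab:main}
\begin{tabular}{|l|l|}\hline
Kernel & Smallest $q$\\\hline
order $\nu<1$ (Laplace) & $2$\\
order $1<\nu<2$ (Mat\'ern $3/2$) & $3\cdot2^{d-1}$\\
order $\nu>2$ (Mat\'ern $5/2,\dots$) & between $m+2$ and $2^{\binom{d+m}{m}}$\\
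Gaussian & none\\\hline
\end{tabular}
\end{table}

The proof glues the \emph{primal} solutions of the subproblems. If no subproblem gains much, then every few samples can be corrected by a function of small norm. Combining these corrections into one function is a Whitney extension problem with interval constraints, which we solve by an induction on a tree of overlapping cells.

Section \ref{sec:related} discusses earlier work. We prove \eqref{eq:main} in Section \ref{sec:fixed}, and give the dimension-free result for SMO and a multilevel selection rule in Section \ref{sec:smo}. Lower bounds are in Section \ref{sec:lower}, and Section \ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
There are two kinds of convergence results for decomposition. Linear rates follow from error bounds or nondegeneracy assumptions \cite{LT,CFL,WL}, and their constants depend on the instance. The same is true of the recent data-dependent analyses \cite{HV,GI}. Bounds valid for all data \cite{HS,LS,SZ} are polynomial in $C$ and $1/\varepsilon$. Selecting pairs by their gain was studied in \cite{GlI,SHS}. Interior point methods depend only logarithmically on the conditioning, but their general bound is the cost of multiplying $n\times n$ matrices \cite{LSZ}. Our rates are both linear and uniform over instances.

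Another line of research asks whether smooth interpolation can be tested on subsets of bounded size. Brudnyi and Shvartsman \cite{BS} proved that $3\cdot2^{d-1}$ is the sharp size for exact interpolation in $C^{1,\omega}(\R^d)$. Fefferman \cite{F1,F2} proved finiteness for all orders of smoothness, and Bierstone and Milman \cite{BM} and Shvartsman \cite{Sh} reduced the size to two raised to the dimension of the jet space. The SVM produces one-sided constraints. For those, finiteness principles are known for integer smoothness \cite{FIL,JLO} and for Lipschitz maps \cite{FS}. We need fractional smoothness and give a full proof.

Several ingredients are borrowed. The sets $\Gamma_j$ in Lemma \ref{lem:finite}, and the induction on the number of directions in which they are thick, come from \cite{F1,FIL,FS}. Copying points into several branches of a tree is in the spirit of \cite{BaM}. The first case of Lemma \ref{lem:reduce} is the argument of \cite{BM,Sh}. The Fourier comparison in Lemma \ref{lem:interp} follows the eigenvalue estimates of \cite{Ball,NW}. We are not aware of an earlier link between finiteness principles and working set sizes.

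\section{Gluing Subproblems in a fixed dimension}\label{sec:fixed}
Given $x_1,\dots,x_n\in\R^d$ and labels $y_i\in\{\pm1\}$, we consider, as in \cite{HSD},
\begin{equation}\label{eq:dual}
\min_\alpha\ f(\alpha)=\tfrac12\alpha^TQ\alpha-\sum_i\alpha_i\quad\text{s.t. }0\le\alpha\le C,\qquad Q_{ij}=y_iy_jK(x_i,x_j).
\end{equation}
A bias term adds the constraint $y^T\alpha=0$; we allow it in Section \ref{sec:smo}. The kernel is
\[
K(x,x')=\int_0^\infty e^{-t^2|x-x'|^2/2}\,d\mu(t)
\]
for a probability measure $\mu$. We say that $K$ has \emph{order} $\nu>0$ if, on $[1,\infty)$, $\mu$ has a density between two positive multiples of $t^{-1-2\nu}$. The Mat\'ern kernel of smoothness $\nu$ has density proportional to $t^{-1-2\nu}e^{-1/(2t^2)}$, and $\nu=1/2$ gives the Laplace kernel $e^{-|x-x'|}$. The samples are arbitrary, so a bandwidth can be absorbed into them. Let $\HH$ be the reproducing kernel Hilbert space, with norm $\|\cdot\|$ and feature map $\Phi(x)=K(x,\cdot)$.

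Throughout, $\nu=m+\kappa$ with $m$ an integer and $0<\kappa<1$. The polynomials of degree at most $m$ form a space of dimension $D=\binom{d+m}{m}$. Put
\[
q(\nu,d)=3\cdot2^{d-1}\ \text{ if }m=1,\qquad q(\nu,d)=2^D\ \text{ otherwise}.
\]
In this section $\lesssim$ hides constants that depend only on $\mu$ and $d$.

Let $\|F\|_\nu$ be the H\"older norm: the maximum of $\sup|\partial^\beta F|$ over $|\beta|\le m$ and of the $\kappa$-H\"older constants of $\partial^\beta F$ over $|\beta|=m$. Let $J_zF$ be the Taylor polynomial of degree $m$ at $z$. A \emph{field} on a finite set $X$ is a family $(P_x)_{x\in X}$ of polynomials of degree at most $m$. Its norm is the least $M$ with
\[
|\partial^\beta P_x(x)|\le M,\qquad|\partial^\beta(P_x-P_{x'})(x)|\le M|x-x'|^{\nu-|\beta|}\qquad(x,x'\in X,\ |\beta|\le m).
\]
By Taylor's theorem, $(J_xF)$ has norm $\lesssim\|F\|_\nu$. Conversely, by Whitney's extension theorem \cite[Ch.~VI]{Stein}, every field of norm $M$ equals $(J_xF)$ for some $F$ with $\|F\|_\nu\lesssim M$. We also have
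\begin{equation}\label{eq:embed}
\|h\|_\nu\lesssim\|h\|\qquad(h\in\HH).
\end{equation}
Indeed, $K(x,x')=\E e^{i\omega\cdot(x-x')}$, where $\omega$ is $t\sim\mu$ times a standard Gaussian vector, and $\Pr(|\omega|>s)\lesssim s^{-2\nu}$. Write $h(x)=\E[a(\omega)e^{i\omega\cdot x}]$ with $\E|a|^2=\|h\|^2$. Then \eqref{eq:embed} follows by Cauchy--Schwarz from $\E|\omega|^{2m}\lesssim1$ and $\E[|\omega|^{2m}\min(4,|\omega|^2r^2)]\lesssim r^{2\kappa}$.

{\bf Divide Step.}
We first express the gain of a subproblem in primal terms. Fix a feasible $\alpha$, let $g=\nabla f(\alpha)$, and define the nonnegative convex functions
\[
\ell_i(t)=\max_{0\le a\le C}\,(\alpha_i-a)(g_i+y_it).
\]

\begin{lemma}\label{lem:dual}
The largest decrease of $f$ obtainable by changing only the variables in $S$ equals
\[
\min_{h\in\HH}\ \tfrac12\|h\|^2+\sum_{i\in S}\ell_i(h(x_i)).
\]
If the change must preserve $y^T\alpha$, the same holds with $h(x_i)+b$ in place of $h(x_i)$, minimizing also over $b\in\R$.
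\end{lemma}
\begin{proof}
Let $a$ agree with $\alpha$ outside $S$, and put $w=\sum_iy_i(a_i-\alpha_i)\Phi(x_i)$. Since $-\frac12\|w\|^2=\min_h(\frac12\|h\|^2-\langle h,w\rangle)$,
\[
f(\alpha)-f(a)=\min_h\Big\{\tfrac12\|h\|^2+\sum_{i\in S}(\alpha_i-a_i)(g_i+y_ih(x_i))\Big\}.
\]
Maximize over the feasible polytope and apply the minimax theorem, with $h$ ranging over a large ball in the span of the $\Phi(x_i)$. With the equality constraint, linear programming duality for the inner maximum supplies $b$.
\end{proof}

{\bf Conquer Step.}
Let $X\subset\R^d$ be finite, with a closed interval $I_x$, possibly unbounded, for each $x\in X$. A function $F$ \emph{fits} $S\subseteq X$ if $F(x)\in I_x$ for all $x\in S$. Our intervals will be sublevel sets of the $\ell_i$. We glue local fits in three stages: first from subsets of some bounded size, then from subsets of size $q(\nu,d)$, and finally from the H\"older norm back to $\HH$. We repeatedly use Helly's theorem: finitely many convex sets in $\R^D$ intersect if every $D+1$ of them do.

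\begin{lemma}\label{lem:finite}
If every subset of $X$ with at most $(D+1)^{2D+3}$ points is fitted by a function with $\|F\|_\nu\le1$, then $X$ is fitted by a function with $\|F\|_\nu\lesssim1$.
\end{lemma}
\begin{proof}
\emph{A tree of overlapping cells.} Take a smooth $\psi\ge0$ supported in $[-1,1]^d$ with $\sum_{a\in\mathbb Z^d}\psi(z-a)=1$. Choose $\Lambda$ so that no cube of side $2^{1-\Lambda}$ contains two points of $X$. A node of level $l\le\Lambda$ is a sequence $v=(a_0,\dots,a_l)$ in $\mathbb Z^d$ whose cell $E_v=\bigcap_{j\le l}2^{-j}(a_j+[-1,1]^d)$ is nonempty. Its parent $v^+$ omits the last term. Put $\chi_v(z)=\prod_{j\le l}\psi(2^jz-a_j)$. This function is supported in $E_v$, and for $l<\Lambda$ it is the sum of $\chi_u$ over the children $u$ of $v$.

Choose $z_v\in E_v$, taking the point of $X$ if $v$ is a leaf whose cell contains one. Give the polynomials the Euclidean norm
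\[
|P|_v=c_0\Big(\sum_{|\beta|\le m}\big|2^{l(\nu-|\beta|)}\partial^\beta P(z_v)\big|^2\Big)^{1/2},
\]
with $c_0$ so small that $|J_zF-J_{z'}F|_v\le\|F\|_\nu$ for $z,z'\in E_v$. Expanding about $z_u$ gives a constant $c_1\ge1$ with
\begin{equation}\label{eq:decay}
|P|_v\le c_12^{-\kappa i}|P|_u\qquad\text{if $u$ is a descendant of $v$, $i\ge0$ levels below it.}
\end{equation}
Define convex sets, decreasing in $j$, by
\[
\Gamma_j(z)=\bigcap_{S\subseteq X,\ |S|\le(D+1)^j}\{J_zF:\ \|F\|_\nu\le1,\ F\text{ fits }S\}.
\]
By Helly's theorem $\Gamma_{2D+2}(z)\ne\emptyset$. Polynomials can be transported within a cell:
\begin{equation}\label{eq:transport}
R\in\Gamma_{j+1}(z),\ \ z,z'\in E_v\quad\Longrightarrow\quad|R'-R|_v\le1\ \text{ for some }R'\in\Gamma_j(z').
\end{equation}
To see this, intersect each set defining $\Gamma_j(z')$ with the unit ball about $R$. For any $D+1$ of the subsets $S$, some $F$ of norm at most $1$ fits their union and has $J_zF=R$. Then $J_{z'}F$ is a common point, and Helly's theorem applies.

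\emph{Claim.} For $0\le k\le D$ there are constants $\varrho_k,M_k$ with the following property. Let $j=2(D-k)+2$ and $z\in E_v$. Suppose that $\Gamma_j(z)$ contains a $k$-dimensional disc with center $P$ and $|\cdot|_v$-radius $\varrho_k$. Then we can choose $P_u\in\Gamma_0(z_u)$ for all $u$ in the subtree of $v$, with $|P_v-P|_v\le M_k$ and $|P_u-P_{u^+}|_{u^+}\le M_k$ for $u\ne v$.

We use downward induction on $k$. Let $\sigma=4\varrho_{k+1}$, or $\sigma=1$ if $k=D$, and set
\[
A=1+\frac{c_1(\sigma+1)}{1-2^{-\kappa}},\qquad A'=3(A+c_1\sigma),\qquad\varrho_k=2D(A'+1).
\]
Write $B(r)=\{R:|R-P|_v\le r\}$.

\emph{Step 1.} For every $z'\in E_v$ there is a $k$-dimensional affine space $L(z')$ such that
\begin{equation}\label{eq:plane}
L(z')\cap B(1)\ne\emptyset,\qquad L(z')\cap B(A')\subseteq\Gamma_{j-1}(z').
\end{equation}
For $k=0$ this is \eqref{eq:transport}. Otherwise inscribe a regular simplex in the disc; it contains the concentric disc of radius $\varrho_k/D$. Transport its vertices to $z'$, and let $\Psi$ be the affine map taking each vertex to its image. On the simplex $|\Psi R-R|_v\le1$. Hence the linear part of $\Psi-\mathrm{id}$ has norm at most $2D/\varrho_k\le1/2$, so $\Psi$ is injective and $|\Psi R-R|_v\le1+\frac12|R-P|_v$ on the whole plane of the disc. If $\Psi R\in B(A')$, then $|R-P|_v\le2(A'+1)=\varrho_k/D$. Thus $R$ lies in the simplex and $\Psi R\in\Gamma_{j-1}(z')$. Take $L(z')$ to be the image of $\Psi$.

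\emph{Step 2.} Call a node $u$ of the subtree \emph{flat} if, for all $z'\in E_u$, every point of $\Gamma_{j-2}(z')\cap B(A)$ is within $|\cdot|_u$-distance $\sigma$ of $L(z')$. Call $u$ \emph{reached} if all its strict ancestors in the subtree are flat. For each reached $u$, lying $i$ levels below $v$, and each $z'\in E_u$, we construct $T_u(z')\in L(z')$ with
\[
|T_u(z')-P|_v\le1+c_1(\sigma+1)\sum_{0\le i'<i}2^{-\kappa i'}\le A,\qquad|T_u(z')-T_{u^+}(z_{u^+})|_{u^+}\le\sigma+1\quad(u\ne v).
\]
For $u=v$ use \eqref{eq:plane}. For $u\ne v$, the point $T_{u^+}(z_{u^+})$ lies in $\Gamma_{j-1}(z_{u^+})$ by \eqref{eq:plane}. Transport it to $z'$ within $E_{u^+}$. By \eqref{eq:decay} the result lies in $\Gamma_{j-2}(z')\cap B(A)$. As $u^+$ is flat, a further move of $|\cdot|_{u^+}$-length at most $\sigma$ reaches $L(z')$. This defines $T_u(z')$, and \eqref{eq:decay} gives the first bound. For reached flat nodes put $P_u=T_u(z_u)$. If $k=D$, every node is flat and we are done.

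\emph{Step 3.} Let $u$ be reached but not flat, as witnessed by $z'$ and $R$, and put $T=T_u(z')$. The segment from $T$ to $R$ lies in $\Gamma_{j-2}(z')\cap B(A)$. We may therefore assume that $R=R_0+Z$, where $R_0\in L(z')$, $Z$ is orthogonal to $L(z')$ for $|\cdot|_u$, and $|Z|_u=\sigma$. If $Y$ is parallel to $L(z')$, $|Y|_u\le\sigma$ and $0\le s\le\frac12$, then
\[
T+Y+sZ=sR+(1-s)R_1,\qquad R_1=\frac{T+Y-sR_0}{1-s}\in L(z').
\]
Both $T+Y$ and $R_0$ lie in $B(A+c_1\sigma)$, so $R_1\in B(A')$. By \eqref{eq:plane} and convexity, $T+Y+sZ\in\Gamma_{j-2}(z')$. This set thus contains a $(k+1)$-dimensional disc with center $T+Z/4$ and $|\cdot|_u$-radius $\sigma/4=\varrho_{k+1}$. The claim for $k+1$ fills in the subtree of $u$, with $|P_u-T|_u\le M_{k+1}+\sigma/4$. Every node has now been treated, and the claim holds with $M_k=c_1(M_{k+1}+\sigma/4)+\sigma+1$, where $M_{D+1}=0$.

\emph{Gluing.} Apply the claim with $k=0$ at every node of level $0$, and put $P_{v^+}=0$ for these nodes. Define the locally finite sum
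\[
F=\sum_{v\text{ leaf}}\chi_vP_v=\sum_{l=0}^\Lambda F_l,\qquad F_l=\sum_{v\text{ of level }l}\chi_v(P_v-P_{v^+}).
\]
For $x\in X$, $F(x)$ is a convex combination of values $P_v(x)$ with $P_v\in\Gamma_0(x)$, so $F(x)\in I_x$.

For $|\beta|\le m+1$ we have $\sum_{v\text{ of level }l}|\partial^\beta\chi_v|\lesssim(\sum_{j\le l}2^j)^{|\beta|}\lesssim2^{l|\beta|}$. Indeed, after Leibniz's rule the sum over $v$ factors over the levels, and each level that is not differentiated contributes exactly $1$. The polynomials at level $0$ are jets of functions of norm at most $1$. Together with the claim, this gives $|\partial^\beta F_l|\lesssim2^{-l(\nu-|\beta|)}$ for all $l$ and $|\beta|\le m+1$. Finally, $\sum_l\min(2^{-l\kappa},r2^{l(1-\kappa)})\lesssim r^\kappa$ gives $\|F\|_\nu\lesssim1$.
\end{proof}

Next we lower the size of the subsets.

\begin{lemma}\label{lem:reduce}
Let $|X|=k>q(\nu,d)$. If every proper subset of $X$ is fitted by a function with $\|F\|_\nu\le1$, then $X$ is fitted by a function whose norm is bounded in terms of $k,\nu,d$.
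\end{lemma}
\begin{proof}
Constants may depend on $k$. By Whitney's theorem it suffices to find a field of bounded norm with $P_u(u)\in I_u$ for $u\in X$. Build a binary tree of clusters by recursively deleting the longest edge of a minimum spanning tree. The two children of a cluster $V$ are at distance at least $\diam(V)/k$.

Suppose first that some leaf $x$ has depth at least $D+1$. Then $\{x\}$ and the siblings of the clusters on its path partition $X$ into at least $D+2$ blocks. For a block $T$ consider the convex set $\{J_xF:\|F\|_\nu\le1,\ F\text{ fits }T\}$. Any $D+1$ blocks form a proper subset of $X$, so Helly's theorem gives functions $F_T$, fitting $T$, with a common jet $P$ at $x$. Put $P_u=J_uF_T$ for $u\in T$. Then $|\partial^\beta(P_u-P)(x)|\lesssim|u-x|^{\nu-|\beta|}$. Points $u,u'$ in different blocks are separated at a cluster containing $x$, so $|u-x|+|u'-x|\le2k|u-u'|$. Hence the field has bounded norm.

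Otherwise $k\le2^D$, so $m=1$, $k>3\cdot2^{d-1}$, and every leaf has depth at most $d+1$. Some cluster of depth $d-1$ then has four points. Call it $V$; its children are pairs $\{x,x'\}$ and $\{z,z'\}$. Put $r=|x-z|$, so that $\diam V\le kr$. As blocks, take the four singletons of $V$ and the $d-1$ siblings along the path to $V$. There are $d+3=D+2$ of them.

Replace $J_x$ by the following linear map: $\Pi F$ is the affine function that agrees with $F$ at $x$ and $z$, and has the derivatives of $F$ at $x$ in directions orthogonal to $z-x$. If $\|F\|_\nu\le1$, then $F-\Pi F$ vanishes at $x$ and $z$ and has gradient $\lesssim\min(1,r^\kappa)$ on the convex hull of $V$. As before, Helly's theorem gives functions $F_T$ with a common value $\Pi F_T=P$.

On the siblings put $P_u=J_uF_T$. Let $P_x=P_{x'}$ be $P$ plus the multiple of $(x'-x)\cdot(\,\cdot-x)$ that makes the value at $x'$ equal to $F_{\{x'\}}(x')$. Its value at $x$ is $P(x)=F_{\{x\}}(x)$, and the added term has gradient $\lesssim\min(1,r^\kappa)$. Define $P_z=P_{z'}$ in the same way. Now $|\partial^\beta(P_u-P)(x)|\lesssim(r+|u-x|)^{\nu-|\beta|}$ for all $u$. If $u,u'$ are not in the same sibling or pair, they are separated at a cluster containing $V$, so $r+|u-x|+|u'-x|\lesssim|u-u'|$. Again the field has bounded norm.
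\end{proof}

The space $\HH$ is much smaller than the H\"older space. On $n$ points, however, the two norms differ by only $O(\sqrt n)$, however close together the points are.

\begin{lemma}\label{lem:interp}
For a field of norm at most $1$ on a set $X$ of $n$ points, there is $h\in\HH$ with $h(x)=P_x(x)$ on $X$ and $\|h\|^2\lesssim n$. If $\nu<1$, then $\|h\|^2\le c\,d^{1+\nu}\log(2d)\,n$, where $c$ depends only on $\mu$.
\end{lemma}
\begin{proof}
In this proof the hidden constants do not depend on $d$ when $m=0$.

\emph{Synthesis.} Let $\phi$ be the probability density proportional to $(1-|z|^2)_+^{m+1}$. Let $A_l$ be convolution with $\phi$ rescaled to radius $w_l=2^{-l-2}$, and let $V_l=w_l^d\pi^{d/2}/\Gamma(d/2+1)$ be the volume of a ball of that radius. We claim that for finitely many $u_l\in L^2$,
\begin{equation}\label{eq:synth}
\Big\|\sum_{l\ge0}A_lu_l\Big\|^2\lesssim d^{1+\nu}\sum_{l\ge0}\frac{\|u_l\|_{L^2}^2}{w_l^{2\nu}V_l}.
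\end{equation}
Let $K_1(z)=\int_1^\infty e^{-t^2|z|^2/2}t^{-1-2\nu}dt$. Since $K-cK_1$ is positive semidefinite for some $c>0$, we have $\|h\|^2\lesssim(2\pi)^{-d}\int|\hat h|^2/\hat K_1$. Put $b=d/2+\nu$ and $\bar\xi=\max(|\xi|,2\sqrt b)$. Then
\[
\hat K_1(\xi)=(2\pi)^{d/2}2^{b-1}|\xi|^{-2b}\int_0^{|\xi|^2/2}s^{b-1}e^{-s}ds\ \gtrsim\ (4\pi)^{d/2}\,\Gamma(b)\,\bar\xi^{-2b}.
\]
Here we used Markov's inequality for $|\xi|\ge2\sqrt b$, and the fact that $\hat K_1$ decreases with $|\xi|$.

With $b'=d/2+m+1$, the transform $\hat\phi(\xi)$ is $\Gamma(b'+1)(2/|\xi|)^{b'}$ times the Bessel function of order $b'$ at $|\xi|$, which is bounded by $1$. Let $R=2\Gamma(b'+1)^{1/b'}\ge2b'/e$. As $2\sqrt b\,w_l\le R$, we get $|\hat\phi(w_l\xi)|\le\min\{1,(R/(w_l\bar\xi))^{b'}\}$. Summing two geometric series and using $b'-b=1-\kappa$,
\[
\frac{\sum_lw_l^{2\nu}V_l|\hat\phi(w_l\xi)|^2}{\hat K_1(\xi)}\lesssim\frac{R^{2b}}{2^d\,\Gamma(b)\Gamma(d/2+1)}=\frac{4^{m+1}\Gamma(b'+1)^2R^{-2(1-\kappa)}}{\Gamma(b)\Gamma(d/2+1)}\lesssim d^{1+\nu}.
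\]
Cauchy--Schwarz in $l$ and Plancherel's theorem give \eqref{eq:synth}.

\emph{Decomposition.} Let $F(z)=P_x(z)$, where $x$ is the point of $X$ nearest to $z$, with ties broken in a fixed order. Put $R_l=\sum_{j=0}^m(I-A_l)^j$, $S_l=A_lR_l=I-(I-A_l)^{m+1}$ and $S_{-1}=0$. For $l\ge0$, $S_l$ preserves polynomials of degree at most $m$. With $u_l=R_l(S_{l+1}-S_{l-1})F$, the sum $\sum_{l=0}^\Lambda A_lu_l$ telescopes to $S_\Lambda S_{\Lambda+1}F$, which equals $P_x(x)$ at every $x\in X$ for large $\Lambda$. These values do not change if we set $u_l$ to zero outside the $w_l$-neighborhood $U_l$ of $X$. Let $h$ be the resulting sum.

On $U_0$ we have $|u_0|\lesssim1$, so level $0$ contributes $O(n)$ to the sum on the right of \eqref{eq:synth}. Let $l\ge1$ and $\lambda=6m+8$. Within distance $2w_l$ of $x\in X$, the function $u_l$ involves only the $P_{x'}$ with $|x'-x|\le\lambda w_l$. Let $\rho_l(x)$ be the largest such distance $|x'-x|$. Since $S_{l+1}-S_{l-1}$ annihilates $P_x$, on this ball
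\[
|u_l|\lesssim w_l^\nu(\rho_l(x)/w_l)^\kappa.
\]
Let $N(s)$ be the largest size of a subset of $X$ with all distances greater than $s$, and let $Y_l$ attain it for $s_l=w_l/d$. The balls of radius $w_l+s_l$ about $Y_l$ cover $U_l$, and each has volume at most $eV_l$. It remains to prove
\begin{equation}\label{eq:count}
\sum_{l\ge1}\sum_{x\in Y_l}(\rho_l(x)/w_l)^{2\kappa}\lesssim n\log(2d).
\end{equation}

\emph{Counting.} Join two points of $Y_l$ if their distance is at most $(\lambda+1)w_l$. Let $n_l$ vertices be non-isolated. At most $n_l/2$ of them dominate the others (take the smaller color class of a spanning forest). So $X$ is covered by at most $N(s_l)-n_l/2$ balls of radius $(\lambda+2)w_l$, whence
\[
n_l\le2\big(N(s_l)-N((2\lambda+4)w_l)\big).
\]
Since $N$ is monotone and at most $n$, telescoping gives $\sum_ln_l\lesssim n\log(2d)$.

If $x$ is isolated, every point of $X$ within $\lambda w_l$ of $x$ has $x$ as its nearest point of $Y_l$, so $\rho_l(x)\le s_l$. Fix $k\ge1$. For each isolated $x$ with $\rho_l(x)>2^{-k}s_l$, add to $Y_l$ a point at distance $\rho_l(x)$ from $x$. All distances in the enlarged set exceed $2^{-k}s_l$. So there are at most $N(2^{-k}s_l)-N(s_l)$ such $x$, and at most $kn$ over all levels. The isolated vertices therefore contribute at most $\sum_{k\ge1}kn\,4^{\kappa(1-k)}\lesssim n$ to \eqref{eq:count}.
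\end{proof}

Combining the four lemmas gives the main result.

\begin{theorem}\label{thm:main}
Let $K$ have non-integer order $\nu$, and let $q=q(\nu,d)$. There is a constant $c$, depending only on $\mu$ and $d$, such that for every instance of \eqref{eq:dual} and every feasible $\alpha$,
\[
f(\alpha)-f^*\le c\,n\,G_q(\alpha).
\]
Consequently, repeatedly solving the best subproblem in $q$ variables reduces the error by a factor $\varepsilon$ within $\lceil cn\log(1/\varepsilon)\rceil$ iterations, from any initial point.
\end{theorem}
\begin{proof}
Both sides are continuous in the samples, so we may assume that these are distinct. Take $\Delta>G_q(\alpha)$ and let $I_{x_i}=\{t:\ell_i(t)\le\Delta\}$. By Lemma \ref{lem:dual}, every set of at most $q$ samples is fitted by some $h$ with $\|h\|^2\le2\Delta$, and so $\|h\|_\nu\lesssim\sqrt\Delta$ by \eqref{eq:embed}. A bounded number of applications of Lemma \ref{lem:reduce}, after rescaling, extends this to all sets of at most $(D+1)^{2D+3}$ samples. By Lemma \ref{lem:finite}, all samples are fitted by one $F$ with $\|F\|_\nu\lesssim\sqrt\Delta$. Lemma \ref{lem:interp} gives $h\in\HH$ with the same values and $\|h\|^2\lesssim n\Delta$. Finally, Lemma \ref{lem:dual} with $S=\{1,\dots,n\}$ gives $f(\alpha)-f^*\le\frac12\|h\|^2+n\Delta\lesssim n\Delta$.
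\end{proof}

The factor $n$ cannot be improved. For $C=1$, $\alpha=0$ and samples moving far apart, the error tends to $n/2$ while $G_q$ tends to $q/2$.

\section{Gluing Subproblems in any dimension}\label{sec:smo}
For $\nu<1$ the working set has two elements, and the dimension can be removed from the rate. In this section the hidden constants depend only on $\mu$, and $n\ge2$.

\begin{lemma}\label{lem:free}
Let $\nu<1$ and let $x_1,\dots,x_n$ be distinct. If $|v_i|\le1$ and $|v_i-v_j|\le|x_i-x_j|^\nu$ for all $i,j$, then some $h\in\HH$ has $h(x_i)=v_i$ and $\|h\|^2\lesssim n\log^3n$.
\end{lemma}
\begin{proof}
By the Riesz representation theorem, it suffices to show $(\delta^Tv)^2\lesssim n\log^3n\cdot\delta^TK\delta$ for each $\delta\in\R^n$, where $K$ also denotes the kernel matrix. Let $W$ be a $p\times d$ matrix of independent $N(0,1/p)$ entries, and let $\omega\sim N(0,I_d)$ be independent of $W$. For a suitable $4\le p\lesssim\log n$, Gaussian tail bounds show that with probability at least $3/4$, for all $j,k$,
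\begin{equation}\label{eq:jl}
|W(x_j-x_k)|\ge\tfrac12|x_j-x_k|,\qquad|\omega\cdot(x_j-x_k)|\lesssim\sqrt{\log n}\,|x_j-x_k|.
\end{equation}
Put $\tilde\delta_j=\delta_je^{i\omega\cdot x_j}$ and $\mathcal E=\sum_{j,k}\tilde\delta_j\overline{\tilde\delta_k}K_1(Wx_j-Wx_k)\ge0$. Then $\E\,\mathcal E=\delta^TK_2\delta$, where
\[
K_2(z)=\int_0^\infty e^{-(1+\tau^2)|z|^2/2}\sigma(\tau)\,d\tau,\qquad\sigma(\tau)=\tau^{-1-2\nu}\,\E[\zeta^{2\nu}\mathbf 1_{\zeta\le\tau}],\qquad\zeta=\sqrt{\chi_p^2/p}.
\]
Since $\E\zeta^{2\nu}\le1$ and $\E\zeta^{-2}\le2$, we have $\sigma(\tau)\le\min(\tau^{-1-2\nu},2\tau)$. In the variable $t=\sqrt{1+\tau^2}\ge1$, the mixing density of $K_2$ is $\sigma(\tau)t/\tau\lesssim t^{-1-2\nu}$. Hence $\E\,\mathcal E\lesssim\delta^TK\delta$. By Markov's inequality, some $W,\omega$ satisfy both \eqref{eq:jl} and $\mathcal E\lesssim\delta^TK\delta$.

Let $\tilde v_j=v_je^{-i\omega\cdot x_j}$. By \eqref{eq:jl}, its real and imaginary parts are fields of norm $\lesssim(\log n)^{\nu/2}$ on the points $Wx_j$. Apply Lemma \ref{lem:interp} in $\R^p$ to the kernel $2\nu K_1$, and then Cauchy--Schwarz:
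\[
(\delta^Tv)^2=\Big|\sum_j\tilde\delta_j\tilde v_j\Big|^2\lesssim(\log n)^\nu\,p^{1+\nu}\log(2p)\,n\,\mathcal E\lesssim n\log^3n\cdot\delta^TK\delta.\qedhere
\]
\end{proof}

An \emph{SMO move} is a feasible change that raises $y_i\alpha_i$ and lowers $y_j\alpha_j$ by the same amount $t$. For the problem without bias, a feasible change of one variable also counts as a move. Let $G(\alpha)$ be the largest decrease of $f$ achieved by one move.

\begin{theorem}\label{thm:smo}
Let $K$ have order $\nu<1$. In every dimension, for every instance of \eqref{eq:dual} with or without bias, and every feasible $\alpha$,
\[
f(\alpha)-f^*\lesssim n\log^3n\cdot G(\alpha).
\]
Hence maximum-gain SMO reduces the error by a factor $\varepsilon\le\frac12$ in $O(n\log^3n\,\log(1/\varepsilon))$ iterations.
\end{theorem}
\begin{proof}
As before, assume distinct samples, take $\Delta>G(\alpha)$, and let $I_i=\{t:\ell_i(t)\le\Delta\}$ have endpoints $I_i^-,I_i^+$. With $r=|x-x'|$,
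\[
\|\Phi(x)-\Phi(x')\|^2=2\int(1-e^{-t^2r^2/2})\,d\mu(t)\lesssim\min(1,r^{2\nu}).
\]
By Lemma \ref{lem:dual}, every pair is fitted by some $h+b$ with $\|h\|^2\le2\Delta$. So for some $\sqrt{2\Delta}\le M\lesssim\sqrt\Delta$, the metric $\varrho_{ij}=M\min(1,|x_i-x_j|^\nu)$ satisfies
\begin{equation}\label{eq:pair}
I_i^--I_j^+\le\varrho_{ij}\qquad\text{for all }i,j.
\end{equation}
The intervals $I_i+[-M,M]$ intersect pairwise, so they have a common point $b$. Without bias we may take $b=0$, by Lemma \ref{lem:dual} for singletons. Replace each $I_i$ by its nonempty intersection with $[b-M,b+M]$; this preserves \eqref{eq:pair}. McShane's formula $v_i=\min_j(I_j^++\varrho_{ij})$ gives $v_i\in I_i$ and $|v_i-v_j|\le\varrho_{ij}$. By Lemma \ref{lem:free}, $v_i=h(x_i)+b$ for some $h$ with $\|h\|^2\lesssim\Delta n\log^3n$. Lemma \ref{lem:dual} with $S=\{1,\dots,n\}$ finishes the proof.
\end{proof}

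{\bf Selecting pairs with multiple levels.}
Searching all pairs costs $O(n^2)$ per iteration. Multilevel clustering in feature space, which DC-SVM uses for its initial point, avoids this cost. Put $s_i=-y_ig_i$ and $d_{ij}=\|\Phi(x_i)-\Phi(x_j)\|$. A pair move decreases $f$ by $t(s_i-s_j)-\frac12t^2d_{ij}^2$.

We use the following theorem \cite{FRT}. Every $n$-point metric has a random hierarchical clustering, with fewer than $2n$ distinct clusters, in which the smallest cluster containing $i$ and $j$ has expected diameter $O(\log n)\,d_{ij}$. It can be sampled in time $O(n^2\log n)$ \cite{BGS}. Coincident samples are kept together. For $\varepsilon\le1$ let $L=\log(2n(1+C)/\varepsilon)$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
{\bf Algorithm 1: SMO with multilevel pair selection}\\
{\bf Input:} training data, $C$, $\varepsilon$, and a feasible $\alpha$.\\
Sample $O(\log n)$ independent hierarchies for $d_{ij}$. Compute the cluster diameters and $g$. Repeat:
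\begin{enumerate}
\item For each $t=C2^{-k}$ with $0\le k\le O(L)$ and each cluster $V$, find the $i\in V$ with largest $s_i$ whose $y_i\alpha_i$ can rise by $t$, and the $j\in V$ with smallest $s_j$ whose $y_j\alpha_j$ can fall by $t$. Give this move the score $t(s_i-s_j)-\frac12t^2\diam(V)^2$.
\item Without bias, also score the best change of each single variable by its decrease.
\item Make the move with the highest score, if it is positive, and update $g$.
\end{enumerate}}}
\end{center}

\begin{theorem}\label{thm:alg}
Let $K$ have order $\nu<1$. With probability at least $1-1/n$, Algorithm 1 reaches $f(\alpha)-f^*\le\varepsilon$ in $O(nL\log^5n)$ iterations. Each uses at most $2n$ kernel evaluations and $O(nL\log n)$ other operations.
\end{theorem}
\begin{proof}
By Markov's inequality and a union bound, with the stated probability every pair lies in a cluster with $\diam(V)^2\le\beta d_{ij}^2$, where $1\le\beta\lesssim\log^2n$. Suppose that the error exceeds $\varepsilon$ and the best move is a pair move $(i,j,t^*)$. Then $t^*(s_i-s_j)\ge G(\alpha)$, and optimality of $t^*$ gives $t^*d_{ij}^2\le s_i-s_j$. Since $|s_i|\le nC+1$ and $G(\alpha)\gtrsim\varepsilon/(n\log^3n)$, the grid contains some $t\in(t^*/(2\beta),t^*/\beta]$. The score for this $t$ and $V$ is at least $t(s_i-s_j)/2\ge G(\alpha)/(4\beta)$. A best move in one variable is scored exactly. Scores never exceed true decreases, so Theorem \ref{thm:smo} gives the iteration bound. For each $t$ and each hierarchy, one pass from the leaves to the root finds all maxima and minima in $O(n)$ operations.
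\end{proof}

\section{Lower Bounds}\label{sec:lower}
We now show that smaller working sets fail, whatever rule selects them. A \emph{$q$-descent sequence} is a sequence of feasible points of \eqref{eq:dual} along which $f$ does not increase and each step changes at most $q$ variables. It starts either at $0$ or at a DC-SVM point, that is, the concatenated solutions of the subproblems of any partition into two or more clusters.

\begin{theorem}\label{thm:lower}
In each case below there is $c>0$ such that, for arbitrarily large $C$, some instance with $n=q+1$ samples in $\R^d$ forces every $q$-descent sequence to take at least $cC^a$ steps to reach $f\le f^*/2$:
\begin{enumerate}
\item[(a)] $K$ is Gaussian, $q\ge1$ is arbitrary, and $a=1/(2q)$;
\item[(b)] $K$ has order $\nu$, $q=m+1$, and $a=\kappa/(2\nu)$;
\item[(c)] $K$ has order $1<\nu<2$, $q=3\cdot2^{d-1}-1$, and $a=\kappa/(2d\nu)$.
\end{enumerate}
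\end{theorem}
\begin{proof}
Constants may depend on $\mu,d,q$. We construct samples with two properties:
\begin{enumerate}
\item[(i)] on every proper subset, the labels are interpolated by some $h$ with $\|h\|\le M$;
\item[(ii)] every $h$ with $y_ih(x_i)\ge\frac12$ for all $i$ has $\|h\|\ge N$.
\end{enumerate}
Take $C=N^2$. At $\alpha=0$ we have $\ell_i(t)=C(1-y_it)_+$, so Lemma \ref{lem:dual} and (ii) give $f^*\le-N^2/2$.

Write $w(\alpha)=\sum_iy_i\alpha_i\Phi(x_i)$. By (i), $\sum_i\delta_i\le M\|w(\delta)\|$ for every $\delta$ with at most $q$ nonzero entries. The solution $\delta$ of a cluster subproblem has $\frac12\|w(\delta)\|^2\le\sum_i\delta_i$, so $\|w(\delta)\|\le2M$ and $\sum_i\delta_i\le2M^2$. Hence $f(\alpha^0)\le2n^2M^2$. The numbers $\sigma_t=\sum_i\alpha_i^t+2n^2M^2$ therefore satisfy $\sigma_0\le4n^2M^2$ and $\|w(\alpha^t)\|^2\le2\sigma_t$, and so
\[
\sigma_{t+1}-\sigma_t\le\sqrt2M(\sqrt{\sigma_{t+1}}+\sqrt{\sigma_t}),\qquad\sqrt{\sigma_t}\le2nM+\sqrt2Mt.
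\]
Reaching $f\le f^*/2$ requires $\sigma_t\ge N^2/4$. Thus $t\gtrsim N/M$ once $N/M$ is large. Below, $\theta>0$ is a small parameter.

\emph{Cases (a) and (b).} For the Gaussian kernel put $m=q-1$, $\kappa=1$ and $\nu=q$; all derivatives of $h$ are then $\lesssim\|h\|$. Place $m+2$ samples on a line with spacing $\theta$ and alternating labels. In (ii), the $(m+1)$-st finite difference of $h$ is at least $1$ in absolute value, while by \eqref{eq:embed} it is $\lesssim\theta^\nu\|h\|$. So we may take $N\asymp\theta^{-\nu}$.

On any $m+1$ of the samples, the Newton divided differences of $\Phi$ of orders $j=0,\dots,m$ converge in $\HH$, as $\theta\to0$, to $\Phi^{(j)}(0)/j!$. These derivatives along the line are linearly independent, because they correspond to the powers of a coordinate of $\omega$, whose support is infinite. So the Gram matrices have bounded inverses. The divided differences of the labels are $O(\theta^{-m})$, so $M\lesssim\theta^{-m}$. Hence $N/M\gtrsim\theta^{-\kappa}\asymp C^{\kappa/(2\nu)}$.

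\emph{Case (c).} For $d=1$ this is case (b). Let $p=d-1\ge1$, and write points as $(z,\tau)\in\R^p\times\R$. For $0\le j\le p$ put $\lambda_j=\theta^{d-j}$ and $r_j=\lambda_j^{1/\kappa}$, and let $\eta=r_0^\nu=r_0\lambda_0$. For $s\in\{\pm1\}^p$ define
\[
\tau_s=\sum_{j=1}^ps_jr_j,\qquad u_s=(s_1/\lambda_1,\dots,s_p/\lambda_p).
\]
Triple $s$ consists of the two points $(0,\tau_s\pm r_0)$ with label $+1$ and the point $(\eta u_s,\tau_s)$ with label $-1$. This gives $3\cdot2^{d-1}$ samples. Note that $\eta|u_s|\lesssim\theta r_0$. If $j$ is the largest index where $s$ and $s'$ differ, their triples are at distance $\asymp r_j$.

Let $h$ be as in (ii). Subtract its value at the negative point of a triple from its average at the two positive points, and expand about $(0,\tau_s)$:
\[
1\le-\eta\,u_s\cdot\nabla_zh(0,\tau_s)+O(\eta\|h\|).
\]
Now average over $s$. Flipping $s_j$ moves $\tau_s$ by $2r_j$, so $|\E_s[s_j\partial_jh(0,\tau_s)]|\lesssim r_j^\kappa\|h\|=\lambda_j\|h\|$. Thus $1\lesssim\eta\|h\|$, and we may take $N\asymp1/\eta$.

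For (i), delete one sample from triple $s^*$. Define $\gamma_s\in\R^p$ by
\[
(\gamma_s)_j=-\lambda_js_j^*\prod_{i>j}(1+s_is_i^*).
\]
Telescoping gives $\gamma_s\cdot u_s=1-\prod_j(1+s_js_j^*)$, which equals $1$ for $s\ne s^*$. Also $|\gamma_s|\lesssim\theta$. If $j$ is the largest index where $s,s'$ differ, then $\gamma_s$ and $\gamma_{s'}$ agree in the coordinates $\ge j$, so $|\gamma_s-\gamma_{s'}|\lesssim\lambda_{j-1}=\theta r_j^\kappa$.

Assign $P_s(z,\tau)=1-(2/\eta)\gamma_s\cdot z$ to the points of triple $s$. This matches every label, except at the negative point of triple $s^*$, where it errs by $O(1)$. If that point is present, one positive point of its triple has been deleted. Correct the error by adding to $P_{s^*}$ an affine function of $\tau$ that vanishes at the remaining positive point. Its slope is $O(1/r_0)=O(\theta r_1^\kappa/\eta)$.

For two triples at distance $\asymp r_j$, the difference $P_s-P_{s'}$ now has gradient $\lesssim\theta r_j^\kappa/\eta$ and vanishes at a positive point of one of them. So the field has norm $\lesssim\theta/\eta$, and Lemma \ref{lem:interp} gives $M\lesssim\theta/\eta$. Hence $N/M\gtrsim1/\theta$, while $C\asymp\theta^{-2d\nu/\kappa}$.
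\end{proof}

If \eqref{eq:main} held for one of these values of $q$, greedy decomposition from $0$ would reach $f\le f^*/2$ in a number of steps independent of $C$. Theorems \ref{thm:main} and \ref{thm:lower} therefore establish Table \ref{tab:main}.

\section{Conclusions}\label{sec:conclusion}
In this paper, we have shown that for kernels of non-integer order, subproblems of bounded size control the whole SVM up to the optimal factor $O(n)$, with no assumption on the data. For the Laplace kernel two variables suffice in every dimension, and multilevel clustering finds them cheaply. For the Mat\'ern $3/2$ kernel the number needed is exactly $3\cdot2^{d-1}$, and for the Gaussian kernel no fixed number is enough. Several questions remain. We have not treated integer orders or determined the exact size for $\nu>2$. We give an efficient selection rule only for pairs, and our upper bounds do not cover the particular rule used in LIBSVM.

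\end{document}
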